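# ON THE RECOVERABILITY OF FORECASTERS' PREFERENCES WITHOUT SUPPORT VARIATION OR OBSERVED COVARIATES

Claude

*Autonomous unpublished manuscript*

Lieli and Stinchcombe showed that a generic continuous loss function can be recovered from point forecasts if the forecaster's predictive distributions are observed and vary densely together with their supports. We show that, for topological genericity and any compact outcome space without isolated points, the supports need not vary and the distributions need not be observed. On an interval it suffices that the distributions be dense in an arbitrarily small neighborhood of the point masses, and approaching every point mass is necessary. When forecasts are unrestricted and almost never exactly right, the joint law of forecasts and realizations identifies both the loss function and the forecaster's beliefs. We determine exactly which outcome spaces allow generic identification with constant support. On an interval, we also show that measure-theoretic genericity is impossible with constant support and is restored by arbitrarily small variation in support.

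## 1. INTRODUCTION

This paper asks what an econometrician has to see in order to recover the loss function of a forecaster who minimizes expected loss. Must the forecaster be seen choosing from many different sets of allowable forecasts? Must the information behind each forecast be available?

Both questions matter because the usual data offer neither. A forecaster can ordinarily report any value in a fixed range, and ordinarily knows things that the econometrician does not.

The benchmark is Theorem 1 of Lieli and Stinchcombe (2013), henceforth LS. It identifies a generic class of continuous losses when forecasts are confined to the support of the predictive distribution, that distribution is observed, and distributions and supports vary densely. Their proof works with supports of two and three points. For a privately informed forecaster, they obtain set identification with binary outcomes and leave the general case open.

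The results on unrestricted forecasts are largely negative. Osband's principle produces many smooth losses with the same forecasts (Osband, 1985; Gneiting, 2011; Steinwart, Pasin, Williamson, and Zhang, 2014). Lieli, Stinchcombe, and Grolmusz (2019) show that each such family is a tiny part of the smooth convex losses, and they use restrictions on the allowable forecasts to separate its members. Positive results for a fixed set of actions are available when that set is finite and the best response regions are suitably arranged (Aurenhammer, 1987; Morris and Ui, 2004; Frongillo and Kash, 2021). Arieli and Mueller-Frank (2017) treat the converse problem. They show that, when the action set has no isolated points, a generic *known* utility function allows beliefs to be inferred from actions.

Our main result, Theorem 1, constructs a topologically generic model that is identified by unrestricted forecasts. It needs no variation in supports, and on an interval it needs predictive distributions only near the point masses. It also allows all of the forecaster's information to be private.

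The theorem excludes isolated outcomes, and its exceptional set is small in only one of the two senses used by LS. We prove that neither qualification can simply be dropped. On an interval, Theorem 2 recovers both senses of smallness, and indeed the whole class of LS, from supports that are arbitrarily close to constant.

Section 2 describes the environment. Section 3 states the identification results and their limits. Section 4 deals with private information, and Section 5 concludes. The Appendixes contain the remaining proofs.

## 2. THE FORECASTING ENVIRONMENT

### 2.1. The Data and Forecaster Behavior

Outcomes and forecasts lie in a compact metric space $(D,d)$ with at least two points. The set $\Delta(D)$ of Borel probabilities carries the Prokhorov metric, and the nonempty compact subsets of $D$ carry the Hausdorff metric. The point mass at $y$ is $\delta_y$. If $\ell(a,y)$ is the continuous loss from forecast $a$ and outcome $y$, write

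$$\ell(a,p)=\int \ell(a,y)\,p(dy),\qquad Br(p\mid F,\ell)=\arg\min_{a\in F}\ell(a,p),\qquad V_\ell(p)=\min_{a\in D}\ell(a,p).$$

By the theorem of the maximum, $Br$ has a closed graph in $(p,F,\ell)$.

**Assumption 1.** At date $t$ the forecaster has predictive distribution $p_t$ and reports $f_t\in Br(p_t\mid F_t,\ell)$, where $F_t$ is compact and $\operatorname{supp}(p_t)\subset F_t\subset D$.

This covers both the convention $F_t=\operatorname{supp}(p_t)$ of LS and *unrestricted* forecasts, $F_t=D$. The two coincide when $p_t$ has full support. For a forecaster whose beliefs are unobserved, we use the following description.

**DEFINITION 2.1.** *A **forecasting system** for $\ell$ is a random element $(p,f,Y)$ of $\Delta(D)\times D\times D$ such that $f\in Br(p\mid D,\ell)$ almost surely and the conditional law of $Y$ given $(p,f)$ is $p$.*

### 2.2. The Loss Functions

Let $\mathscr C$ be the Banach space of continuous functions on $D\times D$ that vanish on the diagonal. As in LS, $\mathscr C_{nbcc}$ ("no bias in case of certainty") consists of those that are positive off the diagonal. Equivalently, $Br(\delta_y\mid D,\ell)=\{y\}$ for all $y$. It is a $G_\delta$ subset of $\mathscr C$ and hence a Baire space. Two losses are *proportional* if one is a positive multiple of the other.

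A *model* is a subset of $\mathscr C_{nbcc}$. It is *Baire large* if it contains a countable intersection of dense open subsets of $\mathscr C_{nbcc}$. LS also use *relative shyness* (Anderson and Zame, 2001), an analogue of having Lebesgue measure zero. We need only the following consequence of its definition. If $S$ is relatively shy, there are a universally measurable $S'\supset S$ and a compactly supported probability $\mu$ on $\mathscr C$ such that

$$\mu(S'+x)=0\quad\text{for all }x\in\mathscr C. \tag{1}$$

## 3. NONPARAMETRIC IDENTIFICATION

We first recall the theorem of LS and show by example why its generic class does not serve our purpose. We then state the main result and examine its hypotheses.

### 3.1. Definitions and Examples

**DEFINITION 3.1.** *Losses $\ell$ and $m$ **share a forecast** at $(p,F)$ if $Br(p\mid F,\ell)\cap Br(p\mid F,m)\neq\varnothing$. A model is **identified** under $\{(p_t,F_t)\}$ if any two of its members that share a forecast at every $(p_t,F_t)$ are proportional.*

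This is the identification concept of LS. They say that $\ell$ has a *boundary problem* at a three-point set $F$ if $Br(p\mid F,\ell)=F$ for some $p\in\Delta(F)$ whose support is smaller than $F$. Their class $\mathscr G$ consists of the $\ell\in\mathscr C_{nbcc}$ for which some dense subset of $D$ contains no such $F$. For compact $D\subset\mathbb R$, their Theorem 1 gives the following.

* **(LS1)** $\mathscr G$ is Baire large and has a relatively shy complement.
* **(LS2)** If $\ell,m\in\mathscr G$ and $Br(p\mid\operatorname{supp}(p),\ell)=Br(p\mid\operatorname{supp}(p),m)$ for all $p$, then $\ell$ and $m$ are proportional.
* **(LS3)** $\mathscr G$ is identified if $F_t=\operatorname{supp}(p_t)$ and $\{(p_t,F_t)\}$ is dense among the pairs $(p,F)$ with $p(F)=1$.¹

**Example 3.1**
Let $D=[0,1]$, and let $\varphi$ be strictly convex and continuously differentiable. The Bregman loss $\varphi(y)-\varphi(a)-\varphi'(a)(y-a)$ has the mean as its unrestricted forecast. Expected loss is strictly monotone on each side of the mean, so three forecasts never tie and the loss belongs to $\mathscr G$. Thus no sequence of full-support distributions identifies $\mathscr G$; see Lieli et al. (2019).

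Our requirement on the data makes no reference to supports.

**DEFINITION 3.2.** *A closed set $\mathcal P\subset\Delta(D)$ is **rich** if it contains a connected open subset of $\Delta(D)$ whose closure contains every point mass.*

**Example 3.2**
The set $\Delta(D)$ is rich. If $D$ is connected, every closed neighborhood of $\{\delta_y:y\in D\}$ is rich: take the component of its interior that contains the point masses. On an interval, the distributions with variance at most $\epsilon$ therefore form a rich set for every $\epsilon>0$.

### 3.2. Generic Identification

**THEOREM 1.** *Suppose that $D$ has no isolated points. There is a model $\mathscr R$ with the following properties.*

*(i) $\mathscr R$ is Baire large.*

*(ii) Suppose that $\ell,m\in\mathscr R$ and $Br(p\mid D,\ell)=Br(p\mid D,m)$ on a nonempty connected open set $U\subset\Delta(D)$. Then there are $r>0$ and $g\in C(D)$ such that*
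$$m(a,\cdot)=r\,\ell(a,\cdot)+g$$
*for every $a$ in the closure of $\bigcup_{p\in U}Br(p\mid D,\ell)$. If the closure of $U$ contains every point mass, then $m=r\ell$.*

*(iii) If the closure of $\{p_t\}$ is rich, then $\mathscr R$ is identified, whatever the supports of the $p_t$ and the allowable sets $F_t$ may be.*

*(iv) Let $(p,f,Y)$ be a forecasting system for $\ell\in\mathscr R$ such that $P(Y=f)=0$ and the law of $p$ has rich support. Let $(p',f',Y')$ be any forecasting system for any $m\in\mathscr R$. If $(f',Y')$ and $(f,Y)$ have the same law, then $\ell$ and $m$ are proportional and the two systems have the same law.*

Part (ii) is local. Any connected open set of beliefs, however small, determines the loss up to an affine transformation at all the forecasts it induces and at *all* outcomes. Part (iii) removes the support condition from (LS3) and weakens the denseness condition. Part (iv) removes the need to observe the predictive distributions. One model serves for all the sequences and systems in question. For $D\subset\mathbb R$ it can be taken inside $\mathscr G$, by (LS1).

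The main work is in part (ii). Restrict $V_\ell$ to a triangle of distributions. At infinitely many scales, a generic $V_\ell$ is extremely close to a piecewise affine function whose cells meet in threes. Such a cell pattern determines the function up to scale and an affine term. However, the scales at which a rival $m$ has this property are unrelated to those of $\ell$, so $V_m$ is not evidently close to affine on the same cells.

We overcome this by following a curve along which two groups of forecasts tie. For generic $m$, the slope of $V_m$ along the curve changes only through jumps, and each jump forces a corner in the curve. The curve is common to both losses, and $\ell$ makes its total turning very small. This makes $V_m$ nearly affine along each edge, and then on each cell.

### 3.3. How Much Variation Is Necessary?

Proposition 3.2 of LS shows that point masses must be approached if all of $\mathscr G$ is to be recovered. Their idea extends to every Baire large model.

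**PROPOSITION 3.1.** *If some point mass lies outside the closure of $\{p_t\}$, then no Baire large model is identified.*

Together with Theorem 1(iii), this gives an exact condition. Suppose that $D$ has no isolated points and that the closure of $\{p_t\}$ is the closure of a connected open set. Then *some Baire large model is identified if and only if that closure contains every point mass.*

Example 3.4 of LS shows that constant supports are inadequate when $D$ has three points. The next result settles the matter for all outcome spaces.

**PROPOSITION 3.2.** *Let $D$ have at least three points. If $D$ has an isolated point whose removal leaves a disconnected set, then no Baire large model is identified under any sequence with $F_t=D$ for all $t$. In every other case, there is a Baire large model that is identified whenever $\{p_t\}$ is dense in $\Delta(D)$.*

On the real line, the favorable cases are the sets without isolated points and the sets consisting of an interval and one further point.

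The shyness assertion of (LS1) cannot be added to Theorem 1, even if the supports range over all intervals.

**PROPOSITION 3.3.** *If $D$ and all the $F_t$ are intervals, then no model with a relatively shy complement is identified.*

Arbitrarily small gaps in the supports remove this obstacle. On an interval, the next result has the conclusion of (LS3) under a strictly weaker hypothesis.

**THEOREM 2.** *Let $D$ be an interval and $\epsilon>0$. Suppose that the closure of $\{(p_t,F_t)\}$ contains every pair $(p,F)$ such that $p(F)=1$, $p$ is within $\epsilon$ of a point mass, and $F$ is within $\epsilon$ of $D$. Then $\mathscr G$ is identified.*

## 4. IDENTIFICATION WHEN NO COVARIATES ARE OBSERVED

Suppose that forecasts are unrestricted and that $p_t$ is the conditional law of $Y_{t+1}$ given the forecaster's information. Then $(p_t,f_t,Y_{t+1})$ is a forecasting system. Under stationarity and ergodicity, the record of forecasts and realizations determines the law of $(f_t,Y_{t+1})$, which is all that Theorem 1(iv) uses. The condition $P(Y=f)=0$ is a property of this observable law. It holds whenever the predictive distributions have no atoms.

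We need a version of the belief revelation theorem of Arieli and Mueller-Frank (2017). Their conclusion cannot hold verbatim in $\mathscr C_{nbcc}$, because a forecast $a$ that is optimal at $p$ remains optimal when $p$ is mixed with $\delta_a$. Lemma A.2 shows that this is generically the only ambiguity. In particular, when $D$ has no isolated points, every $\ell\in\mathscr R$ satisfies

$$a\in Br(q\mid D,\ell)\cap Br(q'\mid D,\ell),\quad q(\{a\})=q'(\{a\})=0\quad\Longrightarrow\quad q=q'. \tag{2}$$

**Proof of Theorem 1(iv).** Let $\kappa(a)$ be a regular conditional law of $Y$ given $f=a$. Since $\mathbb E\,p(\{f\})=P(Y=f)=0$, the pair $(f,p)$ lies almost surely in the Borel set
$$\{(a,q):q(\{a\})=0,\ \ell(a,q)=V_\ell(q)\}.$$
By (2), this set contains at most one $q$ for each $a$. The conditional law of $p$ given $f$ is therefore degenerate, and $p=\mathbb E[p\mid f]=\kappa(f)$ almost surely.

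The same argument for $m$ gives $p'=\kappa(f')$, so the two systems have the same law. Consequently $f$ is almost surely optimal at $p$ for both losses.

The set of $q$ such that $\ell$ and $m$ share a forecast at $(q,D)$ is closed, so it contains the support of the law of $p$. That support is rich. Lemma A.1(b) and Theorem 1(ii) now give $m=r\ell$. ■

## 5. CONCLUSION

On outcome spaces without isolated points, a topologically generic model of forecaster preferences is identified without variation in support and without observing the forecaster's information. On an interval, support variation is needed for genericity in the sense of shyness, and an arbitrarily small amount is enough.

As in LS, identification holds within the stated model. We do not claim that members of $\mathscr R$ can be distinguished from all other continuous losses. The model is also irregular: (2) excludes square loss, for example. The results therefore describe the information contained in forecasts and do not supply an estimator. For smooth losses such as those of Example 3.1, Theorem 2 is the relevant result.

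## NOTES

1. LS state denseness in the whole product space. The pairs with $p(F)=1$ form a proper closed subset of that space, so we read their condition relative to this subset.

## APPENDIX A: Auxiliary Results

Let $\mathcal E$ be the closure of $\{(p_t,F_t)\}$. Parts (a) and (b) of the first lemma follow the continuity arguments in Appendix B of LS.

**LEMMA A.1.** *Let $\ell,m\in\mathscr C_{nbcc}$.*

*(a) If they share a forecast at every $(p_t,F_t)$, they share one at every point of $\mathcal E$.*

*(b) If they share a forecast at $(p,F)$ for all $p$ in a relatively open $U\subset\Delta(F)$, then $Br(p\mid F,\ell)=Br(p\mid F,m)$ on $U$.*

*(c) If the closure of $\{p_t\}$ contains an open $U\subset\Delta(D)$, then $U\times\{D\}\subset\mathcal E$.*

**Proof.** Part (a) follows from compactness and the closed graph property.

For (b), let $p\in U$ and $a\in Br(p\mid F,\ell)$. For small $\alpha>0$, the distribution $(1-\alpha)p+\alpha\delta_a$ lies in $U$ and has $a$ as its only $\ell$-optimal forecast. Hence $a$ is $m$-optimal there. Let $\alpha\to0$, and then exchange the losses.

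For (c), let $p\in U$ have full support and let $p_{t_k}\to p$. Each nonempty open subset of $D$ eventually has positive $p_{t_k}$-probability, so $F_{t_k}\to D$. Thus $(p,D)\in\mathcal E$. Such $p$ are dense in $U$. ■

Write $D^*$ for the compact set of nonisolated points of $D$.

**LEMMA A.2.** *There is a Baire large model $\mathscr R_0$ with the following property. If $\ell\in\mathscr R_0$ and $a\in D^*\cap Br(p\mid D,\ell)\cap Br(q\mid D,\ell)$, then $p,q,\delta_a$ are linearly dependent.*

**Proof.** For each $O$ in a countable base of $D$, choose a countable dense subset $\Phi_O$ of the continuous maps $\phi:D\to\mathbb R^2$ whose support misses $\overline O$. For $\phi\in\Phi_O$ and $n\ge1$, let $Z(O,\phi,n)$ be the set of $\ell\in\mathscr C_{nbcc}$ for which some $a\in\overline O\cap D^*$ is an unrestricted optimum at two distributions $p,q$ with
$$\left|\det\left(\textstyle\int\phi\,dp,\int\phi\,dq\right)\right|\ge1/n.$$

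If $p,q,\delta_a$ are independent, so are the restrictions of $p,q$ to $D\setminus\{a\}$. Some continuous $\phi$ vanishing near $a$ then gives a nonzero determinant. Hence every loss violating the conclusion lies in one of these countably many sets. Each is closed by compactness. It remains to show that $Z=Z(O,\phi,n)$ has no interior.

Fix $\ell$ and an open $O'\supset\overline O$ whose closure misses $\operatorname{supp}\phi$. Take any $\epsilon>0$ so small that $\epsilon|\phi(y)|<\ell(a,y)$ on $\overline{O'}\times\operatorname{supp}\phi$. Given $\eta>0$, cover $\overline O\cap D^*$ by finitely many infinite open subsets of $O'$, on each of which $\ell(a,\cdot)$ varies by at most $\eta$ in norm. Each of these sets is infinite, so there is a continuous $\theta$ from $D$ to the unit disc that vanishes off $O'$ and whose values on each set include an $\eta$-net of the unit circle. Put
$$\ell_\eta(a,y)=\ell(a,y)+\epsilon\,\theta(a)\cdot\phi(y).$$
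This loss belongs to $\mathscr C_{nbcc}$ and is within $\epsilon\|\phi\|$ of $\ell$.

Suppose that $a\in\overline O\cap D^*$ is $\ell_\eta$-optimal at $p$, and let $z=\int\phi\,dp$. Comparing $a$ with the other points of its covering set gives
$$\theta(a)\cdot z\le-(1-\eta)|z|+\eta/\epsilon.$$
If $\ell_\eta\in Z$ along a sequence $\eta\to0$, then passing to limits gives linearly independent $z,z'$ and a vector $\theta^*$ in the unit disc with $\theta^*\cdot z=-|z|$ and $\theta^*\cdot z'=-|z'|$. This is impossible. As $\epsilon$ can be arbitrarily small, $Z$ has no interior. ■

## APPENDIX B: Decision Problems on a Triangle

Fix a closed triangle $T\subset\mathbb R^2$. Let $\mathbb A$ be the space of affine functions on $\mathbb R^2$, with norm $\|v\|=\max\{\max_T|v|,|\nabla v|\}$. A *planar problem* is a continuous map $L:a\mapsto L_a$ from $D$ to $\mathbb A$. The space $C(D,\mathbb A)$ of planar problems has the supremum norm. Write
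$$V_L(x)=\min_aL_a(x),\qquad B_L(x)=\arg\min_aL_a(x),\qquad B_L(T)=\bigcup_{x\in T}B_L(x).$$

A list $v=(v_1,\dots,v_N)$ in $\mathbb A$ is *simple* if its gradients are distinct, no three gradients are collinear, and no four of its functions agree at a point. Simple lists are dense in $\mathbb A^N$.

The *cells* of a simple list are the nonempty sets $C_i=\{x\in\mathbb R^2:v_i(x)=\min_jv_j(x)\}$. Each cell has interior, two cells that meet share an edge, and exactly three cells meet at each vertex. A cell is *inner* if it lies in the interior of $T$. It is *deep* if every cell that meets it, including itself, is inner.

**DEFINITION B.1.** *$L$ is **$\epsilon$-close** to $v$ if $B_L(T)$ is covered by nonempty compact sets $A_1,\dots,A_N\subset D$, each of diameter at most $\epsilon$, such that $\|L_a-v_i\|\le\epsilon$ for $a\in A_i$.*

**DEFINITION B.2.** *A planar problem $M$ is **thin** if*

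*(a) for each $x\in T$, the set $B_M(x)$ has at most three elements and $M$ is injective on it; and*

*(b) with $K=\{M_a:a\in B_M(T)\}$, the set $K\times K$ has one-dimensional Hausdorff measure zero.*

The next lemma is the central estimate. Its constants do not depend on the modulus of continuity of $M$.

**LEMMA B.1.** *For every simple list $v$ there are $\epsilon_0(v)>0$ and $\Gamma(v)>0$ with the following property. Suppose that $L$ is $\epsilon$-close to $v$ with $\epsilon\le\epsilon_0(v)$, that $M$ is thin with $\|M\|\le1$, and that $B_L=B_M$ on $T$. If $S\subset T$ is connected and meets only deep cells, then there are $w\in\mathbb R$ and $g\in\mathbb A$ with*
$$|V_M-wV_L-g|\le\Gamma(v)\,\epsilon\quad\text{on }S.$$

**Proof.** All constants implicit in $O(\cdot)$, and all smallness requirements on $\epsilon$, depend only on $v$. For small $\epsilon$ the sets $A_i$ are disjoint. Write $B=B_L=B_M$ on $T$, and set $V_i=\min_{a\in A_i}L_a$. The function $V_i-v_i$ is $\epsilon$-Lipschitz on $\mathbb R^2$ and bounded by $\epsilon$ on $T$. On $T$ we have $V_L=\min_iV_i$, and $B(x)$ meets $A_i$ exactly when $V_i(x)=V_L(x)$.

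*Step 1: Vertices.* Let $z$ be a vertex of an inner cell, at which $C_i,C_j,C_k$ meet. The map $(V_j-V_i,V_k-V_i)$ differs from the affine bijection $(v_j-v_i,v_k-v_i)$ by an $O(\epsilon)$-Lipschitz map that is $O(\epsilon)$ at $z$. By the contraction principle it has a unique zero $\tilde z$, and $|\tilde z-z|=O(\epsilon)$.

For small $\epsilon$, the point $\tilde z$ lies in $T$ and all the other $V_h$ are larger there. By thinness, $B(\tilde z)$ has exactly one element in each of $A_i,A_j,A_k$. Denote the one in $A_i$ by $a_i(z)$.

*Step 2: Curves of ties.* Let $[z,z']$ be an edge of an inner cell $C_i$, shared with $C_j$. Choose orthonormal coordinates $(s,\tau)$ with $z$ at the origin, $z'$ on the positive $s$-axis, and $v_i-v_j=4c\tau$ for some $c>0$. For $\epsilon\le c$, the set $\{V_i=V_j\}$ is the graph of an $O(\epsilon)$-Lipschitz function $\tau=\gamma(s)$. Put $x(s)=(s,\gamma(s))$. Then $\tilde z=x(s_0)$ and $\tilde z'=x(s_1)$ with $s_0<s_1$. The arc between them is within $O(\epsilon)$ of the edge and lies in $T$.

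Let $C_k$ and $C_{k'}$ be the third cells at $z$ and $z'$. Since $\partial_s(v_k-v_i)>0$, the function $V_k-V_i$ increases strictly from zero along the arc. Likewise $V_{k'}-V_i$ decreases strictly to zero. Every remaining $v_h$, other than $v_i$ and $v_j$, exceeds $v_i$ on the whole edge. Hence, for $s_0<s<s_1$,

$$B(x(s))\subset A_i\cup A_j,\quad\text{and }B(x(s))\text{ meets both sets.} \tag{B.1}$$

*Step 3: The curve turns very little.* It is classical that such curves are described by differences of convex functions (Zajíček, 1979). We need a quantitative form. Let $\bar v=(v_i+v_j)/2$ and
$$G(s)=(V_L-\bar v)(x(s)),\qquad H(s)=V_M(x(s)).$$
Since $G=(V_i-v_i)\circ x+2c\gamma$, the function $G$ is $O(\epsilon)$-Lipschitz.

For $s',s''\in(s_0,s_1)$, $\lambda\in(0,1)$, and $s=\lambda s'+(1-\lambda)s''$, write
$$\Delta h=\lambda h(s')+(1-\lambda)h(s'')-h(s).$$
If $a\in B(x(s))$, then $L_a\ge V_L$ and $M_a\ge V_M$, with equality at $x(s)$. Therefore
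$$\Delta G\le\partial_\tau(L_a-\bar v)\,\Delta\gamma,\qquad \Delta H\le\partial_\tau M_a\,\Delta\gamma\le|\Delta\gamma|.$$
The coefficient $\partial_\tau(L_a-\bar v)$ is at least $c$ on $A_i$ and at most $-c$ on $A_j$. By (B.1) both choices are available, so $\Delta G\le-c|\Delta\gamma|$.

It follows that $G+c\gamma$, $G-c\gamma$, $G$, and $H+G/c$ are concave. In particular, $\gamma$ and $H$ have one-sided derivatives $\gamma'_\pm$ and $H'_\pm$. The function $H'_+$ is right-continuous, has left limits $H'_-$, and has at most countably many jumps. The concave functions $G\pm c\gamma$ are $O(\epsilon)$-Lipschitz, so

$$\sum_{s_0<s<s_1}|\gamma'_+(s)-\gamma'_-(s)|=O(\epsilon). \tag{B.2}$$

*Step 4: The rival is nearly affine along the curve.* Fix $s\in(s_0,s_1)$, a sign $\pm$, and $A\in\{A_i,A_j\}$. Take $s_n\to s$ from the corresponding side and $a_n\in A\cap B(x(s_n))$. Along a subsequence, $a_n\to a\in A\cap B(x(s))$. We have
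$$M_{a_n}(x(s_n))-M_{a_n}(x(s))\le H(s_n)-H(s)\le M_a(x(s_n))-M_a(x(s)).$$
Dividing by $s_n-s$ and passing to the limit gives

$$H'_\pm(s)=\partial_sM_a+\gamma'_\pm(s)\,\partial_\tau M_a\quad\text{for some }a\in A\cap B(x(s)). \tag{B.3}$$

We draw two conclusions. First, $B(x(s))$ has at most three elements, so one of $A_i,A_j$ contains exactly one of them. That element serves for both signs in (B.3). Hence

$$|H'_+(s)-H'_-(s)|\le|\gamma'_+(s)-\gamma'_-(s)|. \tag{B.4}$$

Second, let $a\in A_i$ and $b\in A_j$ satisfy (B.3) with the plus sign. If $\partial_\tau M_a=\partial_\tau M_b$, then $M_a$ and $M_b$ have the same gradient and agree at $x(s)$, contrary to injectivity. Eliminating $\gamma'_+(s)$ therefore yields
$$H'_+(s)=\frac{\partial_sM_b\,\partial_\tau M_a-\partial_sM_a\,\partial_\tau M_b}{\partial_\tau M_a-\partial_\tau M_b}.$$
The right side is locally Lipschitz in $(M_a,M_b)$ where the denominator is nonzero. By Definition B.2(b), the range of $H'_+$ is Lebesgue null.

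Any number strictly between two values of $H'_+$ lies weakly between $H'_-(s)$ and $H'_+(s)$ for some $s$. To see this, start from the earlier of the two arguments and take the first $s$ at which $H'_+$ reaches or passes that number. Thus the interval between any two values is covered by a null set and the jump intervals. By (B.2) and (B.4), the oscillation of $H'_+$ is $O(\epsilon)$.

As $s\downarrow s_0$, the elements of $A_i\cap B(x(s))$ converge to $a_i(z)$. Since $\gamma'_+=O(\epsilon)$, formula (B.3) and the oscillation bound give $H'_+=\partial_sM_{a_i(z)}+O(\epsilon)$ throughout $(s_0,s_1)$. The Lipschitz functions $H$ and $M_{a_i(z)}\circ x$ agree at $s_0$, so they differ by $O(\epsilon)$ at $s_1$. Moving from $\tilde z,\tilde z'$ to $z,z'$, we obtain

$$M_{a_i(z)}=V_M+O(\epsilon)\quad\text{at both }z\text{ and }z'. \tag{B.5}$$

*Step 5: The rival is nearly affine on each inner cell.* List the vertices of an inner cell $C_i$ cyclically as $z_1,z_2,\dots$, and put $h_k=M_{a_i(z_k)}$. Then $h_k\ge V_M$ everywhere. By (B.5), equality holds up to $O(\epsilon)$ at $z_{k-1}$, $z_k$, and $z_{k+1}$.

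Hence $h_k-h_{k+1}$ is $O(\epsilon)$ at $z_k$ and $z_{k+1}$. It can therefore be written as $\beta\nu+O(\epsilon)$ in $\mathbb A$, where $\nu$ is the signed distance from the line through these two vertices, taken positive inside the cell. Both $\nu(z_{k-1})$ and $\nu(z_{k+2})$ are positive. Evaluation at $z_{k-1}$ gives $\beta\le O(\epsilon)$, and evaluation at $z_{k+2}$ gives $-\beta\le O(\epsilon)$.

So all the $h_k$ are within $O(\epsilon)$ of $u_i:=h_1$. We have $V_M\le u_i$ everywhere and $V_M\ge u_i-O(\epsilon)$ at the vertices. By concavity, $V_M=u_i+O(\epsilon)$ on $C_i$.

*Step 6: A common scale.* This step is the standard rigidity argument for simple cell complexes (cf. Aurenhammer, 1987; Frongillo and Kash, 2021). If inner cells $C_i,C_j$ share an edge, then $u_i-u_j=O(\epsilon)$ on it. Hence
$$u_i-u_j=w_{ij}(v_i-v_j)+O(\epsilon)\quad\text{in }\mathbb A,\qquad w_{ij}=w_{ji}=O(1).$$
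Summing around a vertex of three inner cells gives
$$(w_{ij}-w_{jk})(v_i-v_j)+(w_{ik}-w_{jk})(v_k-v_i)=O(\epsilon).$$
The gradients are not collinear, so the three weights agree up to $O(\epsilon)$. Going around a deep cell, we find that the weights of all its edges agree up to $O(\epsilon)$.

Since $S$ is connected, any two cells meeting $S$ are linked by a chain of at most $N$ such cells in which consecutive cells share an edge. There are thus $w=O(1)$ and $g\in\mathbb A$ with $u_i=wv_i+g+O(\epsilon)$ for all these cells. Finally, $V_L=v_i+O(\epsilon)$ on $C_i$, which proves the lemma. ■

For each simple $v$ of length $N$ and each $n\ge1$, fix $\epsilon=\epsilon(v,n)\in(0,\epsilon_0(v)]$ such that

* $(N^2+\Gamma(v))\,\epsilon\le1/n$;
* $2\epsilon<\|v_i-v_j\|$ whenever $i\ne j$; and
* at no point of $T$ are four of the $v_i$ pairwise within $2\epsilon$.

Let $\mathscr X_n$ be the set of planar problems that are $\epsilon(v,n)$-close to some simple $v$. Call the members of $\bigcap_n\mathscr X_n$ *regular*.

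**LEMMA B.2.** *Suppose that $L$ and $M$ are regular, $B_L=B_M$ on $T$, and $V_L$ is strictly concave on $T$. Then $V_M-wV_L$ is affine on $T$ for some $w\in\mathbb R$.*

**Proof.** We first show that $M$ is thin. For large $n$, any fixed distinct elements of $B_M(x)$ lie in distinct covering sets $A_i$. The last two conditions on $\epsilon(v,n)$ then give Definition B.2(a). In the maximum metric, $K\times K$ is covered by $N^2$ sets of diameter at most $2\epsilon(v,n)$. Their diameters sum to at most $2/n$, which gives (b). Thinness is unaffected by scaling, so we may assume $\|M\|\le1$.

Let $v^n$ witness $L\in\mathscr X_n$. Then $\min_iv_i^n\to V_L$ uniformly on $T$. Let $d_n$ be the largest diameter of the intersection of a cell of $v^n$ with $T$. We have $d_n\to0$, since otherwise $V_L$ would be affine on a nondegenerate limiting segment.

Let $S$ be a closed triangle in the interior of $T$. Cells are convex, so once $2d_n<\operatorname{dist}(S,\partial T)$, every cell meeting $S$ is deep. By Lemma B.1, $V_M|_S$ is within $1/n$ of the finite-dimensional space spanned by $V_L|_S$ and the affine functions. It therefore belongs to that space. The representation is unique because $V_L$ is not affine on $S$. Let $S$ increase to $T$. ■

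## APPENDIX C: Construction of the Generic Model

**LEMMA C.1.** *Each $\mathscr X_n$ contains a dense open subset of $C(D,\mathbb A)$.*

**Proof.** Fix $L^0$ and $\eta>0$. Choose distinct $a_1,\dots,a_N$ such that every $L^0_a$ is within $\eta$ of some $L^0_{a_i}$. Choose a simple $v$ with $\|v_i-(L^0_{a_i}-3\eta)\|<\eta$. Then $\min_iv_i\le L^0_a-\eta$ on $T$ for every $a$.

Take continuous $\psi_i:D\to[0,1]$ with disjoint supports such that $\psi_i=1$ exactly at $a_i$ and $\|L^0_a-L^0_{a_i}\|<\eta$ on the support of $\psi_i$. Set
$$L_a=L^0_a+\sum_i\psi_i(a)(v_i-L^0_a).$$
Then $\|L-L^0\|\le5\eta$ and $L_{a_i}=v_i$. For every other $a$, we have $L_a>\min_iv_i$ on $T$.

Let $\epsilon=\epsilon(v,n)$. Choose a compact neighborhood $A_i$ of $a_i$, of diameter at most $\epsilon$, on which $\|L_a-v_i\|\le\epsilon/2$. By compactness, $L_a(x)-V_L(x)$ is bounded away from zero for $x\in T$ and $a\notin\bigcup_iA_i$. So every problem sufficiently near $L$ is $\epsilon$-close to $v$. ■

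For the rest of this appendix, $D$ is any infinite compact metric space. Take a sequence that lists each member of a countable dense set of finitely supported distributions infinitely often. Modify its $n$th term by moving total mass $1/(n+1)$ onto two points charged by none of the earlier modified terms. The resulting set $Q$ is dense in $\Delta(D)$. By looking at the last term with a nonzero coefficient, we see that

$$\text{every nontrivial finite linear combination of elements of }Q\text{ has at least two atoms.} \tag{C.1}$$

A *$Q$-triangle* is the convex hull $T$ of three distinct elements $q_1,q_2,q_3$ of $Q$. Identify it affinely with a plane triangle. Each $\ell$ then induces the planar problem $(\Pi_T\ell)_a(p)=\ell(a,p)$.

**LEMMA C.2.** *The map $\Pi_T:\mathscr C_{nbcc}\to C(D,\mathbb A)$ is continuous and open.*

**Proof.** Continuity is clear. Identify $\mathbb A$ with $\mathbb R^3$ through the values at the vertices. Fix $\ell$ and define $J_a:C(D)\to\mathbb R^3$ by
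$$J_a\phi=\left(\int\ell(a,y)\phi(y)\,q_k(dy)\right)_{k=1}^3.$$
This map is onto. Otherwise, since $\ell(a,y)>0$ for $y\ne a$, a nontrivial combination of the $q_k$ would vanish off $\{a\}$, contrary to (C.1).

By compactness, all the $J_a$ remain onto when restricted to one finite-dimensional subspace of $C(D)$. Give this subspace an inner product. Then $R_a=J_a^*(J_aJ_a^*)^{-1}$ is a right inverse that is continuous in $a$. For small $e\in C(D,\mathbb A)$, the function
$$\ell(a,y)\bigl(1+[R_ae_a](y)\bigr)$$
lies in $\mathscr C_{nbcc}$, is within a constant multiple of $\|e\|$ of $\ell$, and has image $\Pi_T\ell+e$. ■

**DEFINITION C.1.** *$\mathscr R$ is the set of $\ell\in\mathscr R_0$ such that $\Pi_T\ell$ is regular for every $Q$-triangle $T$.*

By (C.1), two distinct points of a $Q$-triangle and any point mass are linearly independent. Lemma A.2 therefore shows that, for $\ell\in\mathscr R$,

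$$\text{no }a\in D^*\text{ is an unrestricted optimum at two points of a }Q\text{-triangle.} \tag{C.2}$$

## APPENDIX D: Remaining Proofs

**Proof of Theorem 1(i).** The preimage of a dense open set under a continuous open map is dense and open. There are countably many $Q$-triangles. Lemmas A.2, C.1, and C.2 thus show that $\mathscr R$ is Baire large, for every infinite $D$. ■

**Proof of Theorem 1(ii).** For later use, we prove the first assertion for every infinite $D$, assuming that all forecasts optimal on $U$ belong to $D^*$.

Let $O\subset U$ be nonempty, open, and convex. Such sets form a base for $U$, and each contains infinitely many points of $Q$. If $V_\ell$ is affine on a segment, a forecast optimal at its midpoint is optimal on the whole segment. Hence (C.2) makes $V_\ell$ and $V_m$ strictly concave on every $Q$-triangle $T\subset O$.

By Lemma B.2, $V_m-w_TV_\ell$ is affine on $T$ for some $w_T$. Strict concavity shows that $w_T>0$ and that triangles with a common edge have the same $w_T$. Any two triples in $Q\cap O$ can be linked by changing one element at a time, so all the $w_T$ equal a single $r>0$. The function $h=V_m-rV_\ell$ is affine on all segments with endpoints in $Q\cap O$. By continuity it is affine on $O$.

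Suppose that $a$ is optimal somewhere in $O$. Mixing in a little $\delta_a$ gives a $p\in O$ at which $a$ is the unique optimum for both losses. For $q\in O$, the envelope argument used for (B.3) shows that the derivative of $V_\ell$ at $p$ in the direction $q-p$ is $\ell(a,q)-\ell(a,p)$. The same holds for $m$. Since $h$ is affine,
$$h(q)=m(a,q)-r\ell(a,q)\quad\text{for all }q\in O.$$
A continuous function is determined by its integrals against the members of $O$, because $(1-\alpha)p+\alpha\delta_y\in O$ for every $y$ and small $\alpha$. So $g=m(a,\cdot)-r\ell(a,\cdot)$ does not depend on $a$, and
$$V_m(q)=rV_\ell(q)+\int g\,dq\quad\text{on }O.$$

This identity, on any nonempty open subset of $U$, determines $(r,g)$, because $V_\ell$ is not affine there. Thus $(r,g)$ is locally constant on $U$, and hence constant. Continuity in $a$ gives the first assertion.

If $p_n\in U$ and $p_n\to\delta_y$, the optimal forecasts at $p_n$ converge to $y$. So when the closure of $U$ contains all point masses, $m(a,y)=r\ell(a,y)+g(y)$ everywhere. Setting $a=y$ gives $g=0$. ■

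**Proof of Theorem 1(iii).** Let $U$ be the connected open set supplied by richness. If $\ell,m\in\mathscr R$ share a forecast at every date, Lemma A.1 shows that their unrestricted best responses agree on $U$. Apply part (ii). ■

**Proof of Proposition 3.1.** Suppose that $\delta_y$ is outside the closure of $\{p_t\}$. There is $\epsilon>0$ such that the open ball $O$ of radius $\epsilon$ about $y$ has $p_t(O)\le1-\epsilon$ for all $t$. In particular, each $F_t$ meets $K=D\setminus O$. Let $J$ be the closed ball of radius $\epsilon/2$ about $y$. The set
$$Z=\Bigl\{\ell\in\mathscr C_{nbcc}:\epsilon\min_{J\times K}\ell>\max_{K\times D}\ell\Bigr\}$$
is open. It contains $\chi(a)d(a,z)$ for any continuous $\chi\ge1$ that equals one on $K$ and is large enough on $J$. No member of $Z$ ever selects a forecast in $J$.

Take a continuous $\psi\ge1$ with $\psi=1$ off $J$ and $\psi(y)>1$. Multiplication by $\psi(a)$ is a homeomorphism of $\mathscr C_{nbcc}$. By Baire's theorem, any Baire large model contains both $\ell$ and $\psi\ell$ for some $\ell\in Z$. These losses make the same forecasts and are not proportional. ■

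The next two proofs use a common construction. Suppose that $D\setminus\{c\}$ is the union of disjoint nonempty open sets $D_-$ and $D_+$. Let $\sigma=\pm1$ on $D_\pm$ and $\sigma(c)=0$. Let $\lambda=2$ on $D_+$ and $\lambda=1$ elsewhere. Define
$$(\Theta\ell)(a,y)=\lambda(a)\bigl(\ell(a,y)-\ell(c,y)\bigr)+\lambda(y)\ell(c,y).$$
This function is continuous because the factors multiplying $\lambda(a)$ and $\lambda(y)$ vanish at $a=c$ and $y=c$, respectively. The map $\Theta$ is a linear homeomorphism of $\mathscr C$, and its inverse is obtained by replacing $\lambda$ with $1/\lambda$. Since $(\Theta\ell)(a,c)=\lambda(a)\ell(a,c)$, no $\ell\in\mathscr C_{nbcc}$ is proportional to $\Theta\ell$.

**LEMMA D.1.** *Suppose that $\ell\in\mathscr C$ and that, for some function $k\ge0$,*
$$\ell(a,y)-\ell(c,y)\ge-k(a)\sigma(a)\sigma(y)\quad\text{for all }a\ne c\text{ and all }y. \tag{D.1}$$
*Then $Br(p\mid F,\ell)=Br(p\mid F,\Theta\ell)$ for all $p$ whenever $F$ contains $c$ or lies in one of $D_\pm$. In particular, $\ell\in\mathscr C_{nbcc}$ if and only if $\Theta\ell\in\mathscr C_{nbcc}$.*

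**Proof.** The two forecasters minimize $u(a)=\ell(a,p)-\ell(c,p)$ and $\lambda(a)u(a)$, respectively. The claim is immediate when $F$ lies in one of $D_\pm$. Suppose that $c\in F$, so that $\min_Fu\le0$. Integrating (D.1) shows that $u\ge0$ on at least one of $D_\pm$. Hence all negative values of $u$ are multiplied by the same factor. Zeros are preserved, so the minimizers agree. For the last assertion, take $F=D$ and $p=\delta_y$. ■

**Proof of Proposition 3.2.** Suppose that $c$ is isolated and $D\setminus\{c\}$ is disconnected. The set $Z\subset\mathscr C$ on which (D.1) holds strictly with $k\equiv1$ is open. For $0<\epsilon<1/\operatorname{diam}D$, it contains the following member of $\mathscr C_{nbcc}$:
$$\epsilon\,d(a,y)+2\cdot1\{a\ne c,\ \sigma(a)\ne\sigma(y)\}.$$
By Lemma D.1, $\Theta$ maps $Z\cap\mathscr C_{nbcc}$ homeomorphically onto $\Theta Z\cap\mathscr C_{nbcc}$. Both sets are nonempty and open in $\mathscr C_{nbcc}$. Every Baire large model therefore contains a pair $\ell,\Theta\ell$ with $\ell\in Z$, and unrestricted forecasts do not identify it.

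Now suppose that there is no such point. If $D$ has no isolated points, Theorem 1 applies. Otherwise $D=F\cup\{c\}$, where $c$ is isolated and $F$ is connected with at least two points. Then $D$ is infinite and $F=D^*$.

Let $\{p_t\}$ be dense, and let $\ell,m\in\mathscr R$ share a forecast at every date. By Lemma A.1 their unrestricted best responses agree everywhere. Put
$$\psi(p)=\min_{a\in F}\ell(a,p)-\ell(c,p).$$
Let $U$ be the component of the open set $\{\psi<0\}$ that contains $\{\delta_y:y\in F\}$. The version of Theorem 1(ii) proved above gives $m(a,\cdot)=r\ell(a,\cdot)+g$ for all $a\in F$. Consequently $e=m(c,\cdot)-r\ell(c,\cdot)-g$ satisfies $\int e\,dp=0$ whenever $\psi(p)=0$.

Choose $q_1,q_2\in Q$ with $\psi(q_1)>0>\psi(q_2)$, and let $q_3$ be any other element of $Q$. The zeros of $\psi$ separate the triangle spanned by these points, so there are infinitely many of them. No three are collinear. Indeed, suppose that $a\in F$ is optimal at the middle one of three collinear zeros. The affine function $\ell(a,\cdot)-\ell(c,\cdot)$ vanishes there and is nonnegative at the other two, so it vanishes at all three. This contradicts (C.2).

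Thus $\int e\,dp$ vanishes at three noncollinear points of the triangle, and hence at $q_3$. By denseness $e=0$. As before, the diagonal gives $g=0$, so $m=r\ell$. ■

**Proof of Proposition 3.3.** We use the standard device of translating a compact set into the set of interest. Let $c$ be an interior point of $D$, and let $D_\pm$ be its two sides. Suppose that the complement $S$ of the model is relatively shy, and take $\mu$ as in (1).

The set $K=\operatorname{supp}\mu+\Theta^{-1}(\operatorname{supp}\mu)$ is compact and hence equicontinuous. Choose a continuous, concave, strictly increasing $\omega$ with $\omega(0)=0$ such that $|\xi(a,y)-\xi(a',y)|\le\omega(|a-a'|)$ for all $\xi\in K$. Let $I_y$ be the closed interval with endpoints $c$ and $y$, and put
$$x(a,y)=2\omega(|a-y|)+6\omega(\operatorname{dist}(a,I_y)).$$

Every $\ell\in x+K$ satisfies $\ell(a,y)\ge\omega(|a-y|)$ and so belongs to $\mathscr C_{nbcc}$. By subadditivity of $\omega$, it also satisfies
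$$\ell(a,y)-\ell(c,y)\ge-3\omega(|a-c|)+6\omega(\operatorname{dist}(a,I_y)).$$
The last distance equals $|a-c|$ when $\sigma(a)\sigma(y)\le0$. So (D.1) holds with $k(a)=3\omega(|a-c|)$.

Let $\xi,\xi'$ be independent with law $\mu$, and set $\ell=x+\xi+\Theta^{-1}\xi'$. Conditioning on $\xi'$ and using (1) shows that $\ell\notin S$ almost surely. Conditioning on $\xi$ shows the same for $\Theta\ell$. By Lemma D.1, both losses then belong to the model and have the same best responses on every interval. They are not proportional. ■

**Proof of Theorem 2.** Let $\ell,m\in\mathscr G$ share a forecast at every date. Fix $y\in D$ and $\eta\in(0,\epsilon/2)$, and put $K=\{z\in D:|z-y|\ge\eta\}$. By continuity and the *nbcc* property, there are $\beta>0$ and a closed interval $J\subset D\setminus K$, forming a neighborhood of $y$ in $D$, such that whenever $p(J)\ge1-\beta$:

* $p$ is at distance less than $\epsilon$ from $\delta_y$; and
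* under both losses, every forecast in $J$ is strictly better than every forecast in $K$.

For nonempty compact $S\subset J$, the set $S\cup K$ is within $\epsilon$ of $D$. Lemma A.1(a) and (b) therefore give

$$Br(p\mid S,\ell)=Br(p\mid S,m)\quad\text{if }p\in\Delta(S\cup K)\text{ and }p(S)\ge1-\beta. \tag{D.2}$$

The restrictions of $\ell$ and $m$ to $J\times J$ belong to the class $\mathscr G$ for the domain $J$. Taking $S=\operatorname{supp}(p)$ in (D.2) and applying (LS2) gives $m=r\ell$ on $J\times J$. The factor $r$ is locally constant in $y$, and hence constant. Put $e=m-r\ell$.

Take distinct $a,b\in J$ and $z\in K$. For small $\alpha\in(0,\beta)$, the intermediate value theorem gives a distribution on $\{a,b,z\}$ with mass $\alpha$ at $z$ under which $a$ and $b$ tie for $\ell$. By (D.2) they tie for $m$ as well. Since $e$ vanishes on $J\times J$, it follows that $e(a,z)=e(b,z)$.

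As $\eta$ can be arbitrarily small, $e(\cdot,z)$ is constant near every $y\ne z$. It also vanishes near $z$. Since $D$ is connected, $e(\cdot,z)=0$ for every $z$, and $m=r\ell$. ■
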